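# Nearly Optimal Memory–Regret Tradeoffs for Online Convex Aggregation via Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction with $n$ experts is possible with far fewer than $n$ bits of memory: against an oblivious adversary, the optimal regret with $S$ bits over $T$ rounds is $\widetilde\Theta(\sqrt{nT/S})$. However, this result only compares the learner with a single expert. It does not extend to convex losses and mixtures of experts by linearization, because gradients depend on the learner's decisions, and adaptive losses require memory polynomial in $n$. We determine the tradeoff for the convex problem up to logarithmic factors. For smooth convex losses over the simplex, we achieve $\widetilde O(\sqrt{nT/S}+T/S)$ regret. For Lipschitz convex losses of the aggregated prediction, we achieve $\widetilde O(\sqrt{nT/S}+T/\sqrt S)$ regret. Matching lower bounds hold for the squared and absolute losses, even for improper learners and i.i.d. data. Our algorithm is a Frank–Wolfe chain of learners with polylogarithmic memory, in which each learner copies experts from its predecessors. One-way copying keeps every learner's losses oblivious, and lets the whole chain share the cost of finding a good expert.

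## 1 Introduction

Online convex aggregation is a repeated game over the simplex $\Delta_n$ of mixtures of $n$ experts. At round $t$, a learner selects $\mathbf x_t\in\Delta_n$ and then suffers a convex loss $f_t(\mathbf x_t)$. Its performance is measured by the regret
$$
\mathrm{Reg}(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\Delta_n}\sum_{t=1}^Tf_t(\mathbf x).
$$
The game covers model averaging, boosting over a finite dictionary, and $\ell_1$-constrained linear and logistic regression. The exponentiated gradient algorithm has $O(\sqrt{T\log n})$ regret (Kivinen and Warmuth, 1997), so huge dictionaries are statistically affordable. However, it stores a weight for every expert.

For linear losses, the effect of limited memory is well understood. With $S$ bits, the regret is $\Omega(\min\{T,\sqrt{nT/S}\})$ (Shamir, 2014; Srinivas et al., 2022). Peng and Rubinstein (2023) match this bound up to logarithmic factors when the losses are fixed in advance. But the best single expert can be worse than the best mixture by $\Omega(T)$, so their result gives no regret bound for convex losses.

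Two obstacles stand in the way of an extension. First, the usual reduction feeds $\nabla f_t(\mathbf x_t)$ to a linear learner. This vector depends on the learner's randomness even when $f_t$ is fixed in advance, and sublinear regret against adaptive linear losses requires roughly $\sqrt n$ memory (Peng and Rubinstein, 2023). Second, a good mixture may contain many experts, while the rate $\sqrt{nT/S}$ is already the price of finding one. This leaves two questions. Can a learner with polylogarithmic memory compete with all mixtures? If so, what is the optimal tradeoff between memory and regret?

We settle both questions up to logarithmic factors. We arrange $\widetilde\Theta(S)$ small linear learners in a chain, where each performs one Frank–Wolfe step. Each learner recruits experts partly at random and partly from the memories of its predecessors. No information flows backward, so every learner faces oblivious losses. Our main technical result is that the regret against any fixed expert, averaged along the chain, is $\widetilde O(\sqrt{nT/S})$, although the learners face different losses and each has only polylogarithmic memory. This leads to the following results.

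- First, for smooth convex losses, we obtain $\widetilde O(\sqrt{nT/S}+T/S)$ expected regret. In particular, $\widetilde O(1/\epsilon)$ bits suffice for average regret $\epsilon$ after $\widetilde O(n/\epsilon)$ rounds.
- Second, for non-smooth Lipschitz convex losses of the aggregated prediction, we obtain $\widetilde O(\sqrt{nT/S}+T/\sqrt S)$ expected regret.
- Finally, we prove that both bounds are tight for every $T$ and every $S\le n/100$. The same arguments determine the memory–sample tradeoff of one-pass statistical aggregation.

**Table 1.** Memory and regret over $\Delta_n$. Lipschitz and smoothness constants are $O(1)$, and all bounds are capped at $T$.

| Losses | Reference | Bits | Regret |
|---|---|---|---|
| convex, Lipschitz | Kivinen and Warmuth (1997) | $\widetilde O(n)$ | $O(\sqrt{T\log n})$ |
| linear | Srinivas et al. (2022); Peng and Rubinstein (2023) | $S$ | $\widetilde\Theta(\sqrt{nT/S})$ |
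| convex, smooth | Theorems 3 and 4 | $S\le n/100$ | $\widetilde\Theta(\sqrt{nT/S}+T/S)$ |
| convex, Lipschitz in the prediction | Corollary 1 and Theorem 4 | $S\le n/100$ | $\widetilde\Theta(\sqrt{nT/S}+T/\sqrt S)$ |
| convex, Lipschitz | Theorem 4 | $S\le n/100$ | $\Theta(T)$ |

Table 1 places these results next to earlier ones. Its last row shows that some structure beyond convexity and Lipschitz continuity is necessary.

## 2 Related Work

We review learning with limited memory, and then methods that combine several linear learners.

### 2.1 Learning with Limited Memory

Shamir (2014) proves regret lower bounds for learners that extract few bits from each loss vector. Srinivas et al. (2022) study the space complexity of the experts problem, and give nearly matching bounds for random-order streams. Peng and Zhang (2023) obtain the first algorithm with sublinear memory and regret against an oblivious adversary. They also show that linear memory is necessary against a strong adaptive adversary. Peng and Rubinstein (2023) achieve the nearly optimal oblivious tradeoff, and identify $\sqrt n$ as the memory threshold when the adversary observes past choices. Recent work studies oblivious experts with limited subscriptions (arXiv:2612.28113) and online PCA with linear memory (arXiv:2612.21107). The losses in these problems are linear.

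For regression, Steinhardt and Duchi (2015) give memory-dependent bounds in a stochastic sparse linear model, with an algorithm that relies on assumptions about the covariance. Optimal statistical rates for convex aggregation without memory limits appear in Tsybakov (2003).

### 2.2 Chains of Linear Learners

Assigning each Frank–Wolfe step to its own online learner is the basis of online gradient boosting (Beygelzimer et al., 2015) and Meta-Frank-Wolfe (Chen et al., 2018). In such a chain, the losses of a learner are oblivious to that learner. Wan et al. (2026) use this fact to run perturbed-leader learners for decentralized submodular maximization. Copying the choices of other agents has been studied as a distributed implementation of multiplicative weights for stochastic rewards (Celis et al., 2017).

**Discussions.** A chain of $L$ independent copies of the algorithm of Peng and Rubinstein (2023) already overcomes the first obstacle. However, each copy receives only $S/L$ bits, so the resulting bound is $\widetilde O(\sqrt{nTL/S}+T/L)$. After tuning, it becomes $\widetilde O((n/S)^{1/3}T^{2/3}+T/S)$, which is polynomially suboptimal. Our sharing rule and its analysis remove the factor $\sqrt L$. Within each learner, we adapt three ideas of Peng and Rubinstein (2023): eviction by covering, random filters, and an analysis through candidates that never enter a filter. We need a version that allows time-varying sampling distributions and is localized in time, so we prove it in full.

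## 3 Main Results

After stating the model, we describe the chain, its learners, and the lower bounds. The proofs are deferred to the appendices.

### 3.1 Preliminaries

Let $\mathbf e_i$ be the $i$-th standard basis vector, $z^+=\max\{z,0\}$, and $\Lambda=\log_2(nT)$, where $n,T\ge2$. The notation $\widetilde O$ hides powers of $\Lambda$.

An algorithm *uses $S$ bits* if the state it carries from one round to the next is a string in $\{0,1\}^S$. It knows the round index and can draw fresh randomness. It has access to $f_t$ only in round $t$, after choosing $\mathbf x_t$.

**Assumption 1.** The functions $f_1,\dots,f_T$ are fixed before the game starts.

**Assumption 2.** Each $f_t$ is convex and differentiable, and for all $\mathbf x,\mathbf y\in\Delta_n$,
$$
\|\nabla f_t(\mathbf x)\|_\infty\le G,\qquad f_t(\mathbf y)\le f_t(\mathbf x)+\langle\nabla f_t(\mathbf x),\mathbf y-\mathbf x\rangle+\frac\beta2\|\mathbf y-\mathbf x\|_1^2 .
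$$

For non-smooth losses, we replace Assumption 2 with the following one.

**Assumption 3.** Each loss has the form $f_t(\mathbf x)=\phi_t(\sum_ix_iz_{t,i})$. The predictions $z_{t,i}$ lie in the unit ball of a Euclidean space, and $\phi_t$ is convex and $G$-Lipschitz on that space.

**Remark.** For $\mathbf z_t\in[-1,1]^n$ and $y_t\in[-1,1]$, the squared loss $(\langle\mathbf z_t,\mathbf x\rangle-y_t)^2$ satisfies Assumption 2 with $G=4$ and $\beta=2$. The absolute loss satisfies Assumption 3 with $G=1$. The $\ell_1$ ball is covered by adding the negation of each expert.

For the upper bounds, we pad the sequence with zero losses so that $T=2^H$, and set $D=H+1$. A *dyadic interval* is a set $\{(j-1)2^h+1,\dots,j2^h\}\subseteq[T]$. There are fewer than $2T$ of them, and each round lies in exactly $D$. We write $\nu(t)$ for the largest power of two that divides $t$.

### 3.2 Reduction to a Chain of Linear Learners

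Algorithm 1 builds each decision from $L$ Frank–Wolfe steps. The gradients are rescaled and rounded, so that their sums can be stored exactly.

> **Algorithm 1: Frank–Wolfe Chain**
>
> **Input:** the number of learners $L\le n$. For $t=1,\dots,T$:
>
> 1. Set $\mathbf x_t^0=\mathbf e_1$.
> 2. For $k=1,\dots,L$ in order, get $\mathbf v_t^k\in\Delta_n$ from learner $k$, and set $\mathbf x_t^k=\mathbf x_t^{k-1}+\frac2{k+1}(\mathbf v_t^k-\mathbf x_t^{k-1})$.
> 3. Play $\mathbf x_t=\mathbf x_t^L$.
> 4. Let learner $k$ query the loss vector $\mathbf c_t^k\in[0,1]^n$, where
> $$c_t^k(i)=\frac1T\left\lfloor T\cdot\frac{\partial_if_t(\mathbf x_t^{k-1})+G}{2G}\right\rfloor .$$

Let $R_k(i)=\sum_{t=1}^T(\langle\mathbf c_t^k,\mathbf v_t^k\rangle-c_t^k(i))$ be the regret of learner $k$ against expert $i$. The standard analysis of such chains gives the following bound.

**Theorem 1.** *Under Assumption 2, for every $\mathbf x\in\Delta_n$, Algorithm 1 satisfies*
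$$
\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x)\big)\le4G\sum_{i=1}^nx_i\cdot\frac1L\sum_{k=1}^LR_k(i)^++\frac{8\beta T}L+2G .
$$

**Remark.** The comparator is the same for all $k$. Hence no learner needs to find its own best expert. It is enough to control the average of $R_k(i)^+$ over the chain for each fixed $i$, which is what sharing achieves.

### 3.3 Linear Learners with One-Way Sharing

Each learner keeps a *pool* of *candidates*. A candidate $a$ has a label $i_a\in[n]$ and a birth round $b_a$, and several candidates may share a label. We drop the index $k$ when discussing one learner.

**Recruiting.** In round $t$, learner $k$ draws labels from the following distribution $\mu_t^k$. With probability $1/2$, it returns a uniform element of $[n]$. Otherwise it draws $j$ uniformly from $[L]$. If $j<k$ and the current pool of learner $j$ is nonempty, it returns the label of a uniform member of that pool. In the remaining cases it returns a uniform element of $[n]$.

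**Pruning.** Let $F$ be a set of candidates born before round $t$, and let $b<t$. A *path in $F$ from $b$* is a sequence $a_1,\dots,a_m\in F$ with $1\le m\le3$ and
$$b_{a_1}\le b\le b_{a_2}\le\dots\le b_{a_m}.$$
It follows the label of $a_1$ from round $b$, and switches to the label of $a_j$ at round $b_{a_j}$ for $j\ge2$. We say that $F$ *covers* the pair $(i,b)$ at round $t$ if some such path has total loss at most $\sum_{u=b}^{t-1}c_u(i)$ over rounds $b,\dots,t-1$. A candidate $a$ is covered if $(i_a,b_a)$ is covered.

To test this condition, the learner stores $Z(a,a')=\sum_{u=b_{a'}}^{t-1}c_u(i_a)$ for all pool members $a,a'$ with $b_a\le b_{a'}$. The loss of a path is a signed sum of these numbers.

**Deciding.** We use a sleeping-experts rule in the style of Daniely et al. (2015). A pair $(a,J)$ is *active* in round $t$ if $a$ is in the pool, $J$ is a dyadic interval containing $t$, and $b_a\le\min J$. Let $\hat c_u$ be $\langle\mathbf c_u,\mathbf v_u\rangle$ rounded down to a multiple of $1/T$. For every active pair, the learner stores $Y(a,J)=\sum_{u=\min J}^{t-1}(\hat c_u-c_u(i_a))$. With $\eta_J=1/(2\sqrt{|J|})$, it sets
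$$
W_t(a,J)=\exp\big(\eta_JY(a,J)-\eta_J^2(t-\min J)\big),\qquad
\mathbf v_t=\frac{\sum\eta_JW_t(a,J)\,\mathbf e_{i_a}}{\sum\eta_JW_t(a,J)},\tag{1}
$$
where both sums range over the active pairs. If the pool is empty, then $\mathbf v_t=\mathbf e_1$.

> **Algorithm 2: Learner $k$ in Round $t$** (the pool is initially empty)
>
> 1. **Prune.** Let $C_t$ be the set of pool members with $t-\nu(t)<b_a<t$. Form a *filter* $F_t$ by including each member of $C_t$ independently with probability $p=1/(2D)$. Delete all members of $F_t$, and all members of $C_t$ covered by $F_t$.
> 2. **Recruit.** Add a $\mathrm{Poisson}(1)$ number of candidates with birth round $t$ and independent labels from $\mu_t^k$.
> 3. **Decide.** Send $\mathbf v_t^k$ in (1) to Algorithm 1.
> 4. **Update.** After $\mathbf x_t$ is played, query $c_t^k$ at the labels in the pool, and update $Z$ and $Y$.

Define $r=\lceil\log_2(4nT^2)\rceil$ and $M=17D^3r=O(\Lambda^4)$. We first bound the size of the pools.

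**Lemma 1.** *With probability at least $1-1/T$, no pool ever has more than $M$ members.*

The next theorem is the central step.

**Theorem 2.** *Under Assumptions 1 and 2, for every $i\in[n]$, Algorithm 1 with the learners of Algorithm 2 satisfies*
$$
\mathbb E\left[\frac1L\sum_{k=1}^LR_k(i)^+\right]=O\left(\Lambda^3\sqrt{T\left(\frac nL+\Lambda^5\right)}\right).
$$

**Remark.** We charge the regret of a learner to *missed rounds*, in which expert $i$ would have been kept forever had it been recruited. The first learner to capture $i$ may miss about $n$ rounds. Once $m$ predecessors hold $i$, a learner misses only about $LM/m$ rounds. Summing over $m$ suggests a total of $n+LM\log L$, instead of $nL$. The difficulty is that the learners may capture $i$ in reverse order, so that no learner benefits from its predecessors. In that case their missed rounds are confined to short time intervals, where they cost less. The proof makes this precise by using a different dyadic partition for each learner.

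To enforce the memory limit on every run, we add a stopping rule. If some pool is about to exceed $M$ members, the algorithm plays $\mathbf e_1$ in all remaining rounds.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for $C_0\Lambda^9\le S\le n$. Under Assumptions 1 and 2, the algorithm with $L=\lfloor S/(C_0\Lambda^9)\rfloor$ uses $S$ bits and satisfies*
$$
\mathbb E[\mathrm{Reg}(T)]=O\left(G\Lambda^{15/2}\sqrt{\frac{nT}S}+\frac{\beta\Lambda^9T}S\right).
$$

**Remark.** Each decision has at most $LM\le S$ nonzero coordinates, and each round queries at most $LM$ partial derivatives. With $\beta=0$, we recover the rate of Peng and Rubinstein (2023). We have not optimized the powers of $\Lambda$.

Since $\beta$ appears only in the second term, smoothing does not affect the first one.

**Corollary 1.** *Under Assumptions 1 and 3, for $C_0\Lambda^9\le S\le n$, there is an algorithm that uses $S$ bits and satisfies*
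$$\mathbb E[\mathrm{Reg}(T)]=\widetilde O\big(G\sqrt{nT/S}+GT/\sqrt S\big).$$

### 3.4 Lower Bounds

For the squared and absolute losses, our lower bounds apply to a larger class of algorithms. An *improper* learner sees $\mathbf z_t\in[-1,1]^n$ first, predicts any real number, and then sees $y_t\in[-1,1]$. Its computation is unrestricted, and its random seed is not counted as memory.

**Theorem 4.** *Let $1\le S\le n/100$. For every learner that uses $S$ bits, each of the following bounds holds on some fixed sequence of losses.*

1. *For the squared loss, $\mathbb E[\mathrm{Reg}(T)]=\Omega(\min\{T,\sqrt{nT/S}+T/S\})$, even if the learner is improper.*
2. *For the absolute loss, $\mathbb E[\mathrm{Reg}(T)]=\Omega(\min\{T,\sqrt{nT/S}+T/\sqrt S\})$, even if the learner is improper.*
3. *For convex losses that are $1$-Lipschitz in the $\ell_1$ norm, $\mathbb E[\mathrm{Reg}(T)]\ge T/8$.*

The hard instances are i.i.d., which yields a statistical counterpart.

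**Corollary 2.** *Let $1\le S\le n/100$. Consider estimators that read $T$ i.i.d. samples from an arbitrary distribution on $[-1,1]^n\times[-1,1]$ in one pass, use $S$ bits, and compute a predictor from their final state. The minimax expected excess risk over the best mixture is*
$$
\widetilde\Theta\left(\min\left\{1,\sqrt{\frac n{ST}}+\frac1S\right\}\right)\quad\text{and}\quad\widetilde\Theta\left(\min\left\{1,\sqrt{\frac n{ST}}+\frac1{\sqrt S}\right\}\right)
$$
*for the squared and absolute losses, respectively.*

**Remark.** The two terms measure different costs. The first is the cost of searching the dictionary, and it is no larger for mixtures than for single experts under linear losses. The second is the cost of representing a mixture, and it does not decrease with more data.

## 4 Conclusion

We have determined the memory–regret tradeoff of online convex aggregation against an oblivious adversary, up to logarithmic factors, for smooth losses and for Lipschitz losses of the prediction. The upper bounds come from a chain of small learners that pass experts forward but never backward. Our guarantees hold in expectation, and the exact logarithmic factors remain open.

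## References

- A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. *NeurIPS*, 2015.
- L. E. Celis, P. M. Krafft, and N. K. Vishnoi. A distributed learning dynamics in social groups. *PODC*, 2017.
- L. Chen, C. Harshaw, H. Hassani, and A. Karbasi. Projection-free online optimization with stochastic gradient: From convexity to submodularity. *ICML*, 2018.
- A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.
- J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
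- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.
- J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
- A. B. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.
- *A few experts suffice: Near-optimal (private) online learning with limited subscriptions.* arXiv:2612.28113, 2026.
- *Nearly optimal online PCA with linear memory.* arXiv:2612.21107, 2026.

## Appendix A. Analysis of Algorithm 1

### A.1 Proof of Theorem 1

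Fix $t$. Write $\delta_k=f_t(\mathbf x_t^k)-f_t(\mathbf x)$, $\mathbf g^k=\nabla f_t(\mathbf x_t^{k-1})$, and $\sigma_k=2/(k+1)$. The $\ell_1$ diameter of $\Delta_n$ is $2$, so smoothness and then convexity give
$$
\begin{aligned}
\delta_k&\le\delta_{k-1}+\sigma_k\langle\mathbf g^k,\mathbf v_t^k-\mathbf x_t^{k-1}\rangle+2\beta\sigma_k^2\\
&\le(1-\sigma_k)\delta_{k-1}+\sigma_k\langle\mathbf g^k,\mathbf v_t^k-\mathbf x\rangle+2\beta\sigma_k^2 .
\end{aligned}
$$
Multiplying by $k(k+1)$ yields
$$k(k+1)\delta_k\le(k-1)k\,\delta_{k-1}+2k\langle\mathbf g^k,\mathbf v_t^k-\mathbf x\rangle+8\beta.$$
This telescopes to
$$
\delta_L\le\sum_{k=1}^L\frac{2k}{L(L+1)}\langle\mathbf g^k,\mathbf v_t^k-\mathbf x\rangle+\frac{8\beta}{L+1}.
$$
Both $\mathbf v_t^k$ and $\mathbf x$ are probability vectors, and each rounding error lies in $[0,1/T)$. Hence
$$\langle\mathbf g^k,\mathbf v_t^k-\mathbf x\rangle\le2G\langle\mathbf c_t^k,\mathbf v_t^k-\mathbf x\rangle+2G/T.$$
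Moreover, $\sum_t\langle\mathbf c_t^k,\mathbf v_t^k-\mathbf x\rangle\le\sum_ix_iR_k(i)^+$. The weights $2k/(L(L+1))$ sum to one and are at most $2/L$, so summing over $t$ proves the theorem. ∎

## Appendix B. Analysis of Algorithm 2

Until Section B.4, we study the process without the stopping rule.

We say that a birth round $b$ is *tested at* $t\le T$ if $t-\nu(t)<b<t$. Such a $b$ lies strictly between two consecutive multiples of $\nu(t)$, so
$$
b\text{ is tested at }t\quad\Longrightarrow\quad\nu(t)\ge2\nu(b).\tag{2}
$$
For each $h$, a given $b$ is tested at no more than one $t$ with $\nu(t)=2^h$. We may therefore give each candidate $D$ independent $\mathrm{Bernoulli}(p)$ coins at birth, and let coin $h\in\{0,\dots,H\}$ decide whether it joins the filter when $\nu(t)=2^h$.

Let $\mathcal F_k$ be generated by all the randomness of learners $1,\dots,k$ over all $T$ rounds, including these coins. The losses $\mathbf c_t^k$ and the distributions $\mu_t^k$ depend only on the fixed functions and on learners $1,\dots,k-1$. By induction on $k$, the whole trajectory of learner $k$ is $\mathcal F_k$-measurable, and
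$$
(\mathbf c_t^k,\mu_t^k)_{t\in[T]}\text{ is }\mathcal F_{k-1}\text{-measurable}.\tag{3}
$$
Let $\mathcal E_k\in\mathcal F_k$ be the event that the pools of learners $1,\dots,k$ never exceed $M$ members. The event $\mathcal E_0$ always holds.

### B.1 Proof of Lemma 1

We begin with a deterministic property of covering.

**Lemma 2.** *Let $F$ be a finite set of candidates born before round $t$. At most $4D$ members $a\in F$ are not covered by $F\setminus\{a\}$ at round $t$.*

*Proof.* Number these members $1,\dots,m$ in order of birth, breaking ties arbitrarily. We may assume $m\ge4$. For $j<l$, let
$$d(j,l)=\sum_{u=b_l}^{t-1}\big(c_u(i_j)-c_u(i_l)\big).$$
The path consisting of $j$ alone does not cover $l$, so $d(j,l)>0$. Since the losses are multiples of $1/T$, we get $1/T\le d(j,l)\le T$.

For $j<l\le m-2$, the path $(j,l+1,l+2)$ from $b_l$ has loss
$$
\sum_{u=b_l}^{t-1}c_u(i_j)-d(j,l+1)-d(l+1,l+2).
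$$
It does not cover $l$, and hence $d(j,l)>d(j,l+1)+d(l+1,l+2)$.

Thus $d_l=\min_{j<l}d(j,l)$ satisfies $d_l\ge d_{l+1}+d_{l+2}$ for $2\le l\le m-2$. By induction on $s$, we obtain $d_{m-s}\ge2^{(s-1)/2}/T$ for $0\le s\le m-2$. Taking $s=m-2$ gives $2^{(m-3)/2}\le T^2$, so $m\le4H+3\le4D$. ∎

Fix a learner and a round $t$, and condition on $C_t$ and the past losses. For $F\subseteq C_t$, let $U(F)$ be the set of members of $C_t\setminus F$ that are not covered by $F$. This set can only shrink when $F$ grows, and $U(F_t)$ is the set of survivors in $C_t$.

Let $F'$ include each member of $C_t$ independently with probability $q=p/r$. The event $a\in F'$ is independent of $F'\setminus\{a\}$. As in the sampling lemma of Gärtner and Welzl (2001), this gives
$$
\mathbb E|U(F')|=\frac{1-q}q\sum_{a\in C_t}\Pr\big(a\in F',\ a\text{ is not covered by }F'\setminus\{a\}\big)\le\frac{4D}q=8D^2r,
$$
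where the inequality is Lemma 2. By Markov's inequality, $|U(F')|\le16D^2r$ with probability at least $1/2$.

The union of $r$ independent copies of $F'$ has inclusion probability at most $p$, so it can be coupled to be a subset of $F_t$. Therefore $\Pr(|U(F_t)|>16D^2r)\le2^{-r}$. In addition, a $\mathrm{Poisson}(1)$ variable $X$ has $\mathbb E2^X=e$, so $\Pr(X>r)\le e2^{-r}$.

Take a union bound over learners and rounds. Except with probability $4LT2^{-r}\le1/T$, every pruning step has at most $16D^2r$ survivors in $C_t$, and every recruiting step adds at most $r$ candidates.

Assume this event, and consider a pool after recruiting in round $t$. Set $t_0=t$ and $t_{j+1}=t_j-\nu(t_j)$. This sequence reaches zero within $D$ steps. Every pool member was born in some interval $(t_{j+1},t_j]$. It was either recruited at $t_j$, or it belonged to $C_{t_j}$ and survived. So the pool has at most $D(16D^2r+r)\le M$ members. ∎

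### B.2 Regret of a Single Learner

Let $A=14\ln(2TM)+11=O(\Lambda)$.

**Lemma 3.** *On $\mathcal E_k$, if a candidate $a$ is in the pool of learner $k$ at the decision step of every round of an interval $K$, then*
$$\sum_{t\in K}\big(\langle\mathbf c_t,\mathbf v_t\rangle-c_t(i_a)\big)\le A\sqrt{|K|}.$$

*Proof.* Each pair starts with weight one. We freeze its weight after the update in its last active round. We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$, and $\hat c_t\le\langle\mathbf c_t,\mathbf v_t\rangle$. Hence every active pair satisfies
$$
W_{t+1}(a,J)\le W_t(a,J)\Big(1+\eta_J\big(\langle\mathbf c_t,\mathbf v_t\rangle-c_t(i_a)\big)\Big).
$$
By (1), the increments on the right sum to zero over the active pairs. The total weight is therefore at most the number of pairs ever created, which is at most $2TM$.

For a dyadic $J\subseteq K$, the pair $(a,J)$ is active throughout $J$. Its final weight gives
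$$\eta_J\sum_{t\in J}(\hat c_t-c_t(i_a))\le\ln(2TM)+1/4.$$
Rounding adds at most $|J|/T\le\sqrt{|J|}$, so the regret against $i_a$ on $J$ is at most $(2\ln(2TM)+3/2)\sqrt{|J|}$.

Finally, $K$ is a disjoint union of dyadic intervals with at most two of each length. The square roots of their lengths sum to at most $2\sqrt{|K|}/(1-2^{-1/2})\le7\sqrt{|K|}$. ∎

Now fix an expert $i$. For learner $k$, we use the following definitions.

- A candidate is *passive* if all of its $D$ coins are zero. This has probability $(1-p)^D\ge1/2$.
- A round $u$ is *closed* if $F_t$ covers $(i,u)$ at some round $t$ at which $u$ is tested. Otherwise it is *open*. This is defined whether or not $i$ was recruited in round $u$.
- The *capture time* $\theta_k$ is the first open round in which a passive candidate with label $i$ is born. If there is none, $\theta_k=T+1$.
- For an interval $Q$, let $m_k(Q)$ be the number of open rounds $u\in Q$ with $u<\theta_k$.

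A passive candidate with label $i$ born in an open round is never deleted. Hence the pool of learner $k$ contains the label $i$ in every round $t\ge\theta_k$.

Let $B=2D\log_2(2n)=O(\Lambda^2)$.

**Lemma 4.** *On $\mathcal E_k$, for every partition $\mathcal Q$ of $[T]$ into at most $B$ intervals,*
$$
R_k(i)^+\le5AB\sqrt T+2A\sqrt D\sum_{Q\in\mathcal Q}\sqrt{|Q|\,m_k(Q)} .
$$

*Proof.* We walk through the rounds, starting at $u=1$ and continuing while $u<\theta_k$. If $u$ is open, we move to $u'=u+1$. If $u$ is closed, we move to a round $u'$ at which $u$ is tested and $F_{u'}$ covers $(i,u)$.

In both cases, the regret against $i$ on $[u,u'-1]$ is at most $2A\sqrt{u'-u}$. For an open step, it is at most one. For a closed step, the covering path has no more loss than $i$. The path has at most three pieces, and each follows a candidate that is in the pool throughout that piece. Lemma 3 and Cauchy–Schwarz then give the bound $A\sqrt{3(u'-u)}$.

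When the walk stops, all remaining rounds are at least $\theta_k$. By Lemma 3, they contribute at most $A\sqrt T$.

By (2), every closed step at least doubles $\nu(u)$, so at most $H$ closed steps occur in a row. At most $m_k(Q)$ open steps start in $Q$. Consequently, at most $D(m_k(Q)+1)$ steps start in $Q$. All of them except possibly the last are contained in $Q$, and the last has length at most $T$. By Cauchy–Schwarz,
$$
R_k(i)\le A\sqrt T+2A\sum_{Q\in\mathcal Q}\Big(\sqrt T+\sqrt{D|Q|}+\sqrt{D|Q|\,m_k(Q)}\Big).
$$
Since $\sum_Q\sqrt{D|Q|}\le\sqrt{DBT}\le B\sqrt T$, the claim follows. ∎

**Lemma 5.** *For every fixed interval $Q\subseteq[T]$,*
$$
\mathbb E[m_k(Q)\mid\mathcal F_{k-1}]\le\frac{2\Pr(\theta_k\in Q\mid\mathcal F_{k-1})}{\min_{u\in Q}\mu_u^k(i)} .
$$

*Proof.* Condition on $\mathcal F_{k-1}$, which by (3) fixes all losses and recruiting distributions of learner $k$. Let $X_u$ be the number of passive candidates with label $i$ born in round $u$. By Poisson splitting, the $X_u$ are independent Poisson variables with means $\lambda_u\ge\mu_u^k(i)/2$. They are also independent of the birth rounds, labels, and coins of all non-passive candidates.

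Let $\mathcal G$ be generated by $\mathcal F_{k-1}$ and these non-passive data. Filters contain only non-passive candidates. Whether a candidate is deleted depends only on its own data, the losses, and the filter. In particular, it does not depend on the decisions $\mathbf v_t$. By induction on $t$, all filters are $\mathcal G$-measurable, and so is the set of open rounds.

Given $\mathcal G$, the time $\theta_k$ is the first open $u$ with $X_u\ge1$. For every open $u$, it follows that
$$
\Pr(\theta_k=u\mid\mathcal G)=(e^{\lambda_u}-1)\Pr(\theta_k>u\mid\mathcal G)\ge\frac{\mu_u^k(i)}2\Pr(\theta_k>u\mid\mathcal G).
$$
Sum over the open rounds of $Q$, and take the expectation given $\mathcal F_{k-1}$. ∎

### B.3 Proof of Theorem 2

Define
$$
\pi_k(t)=\frac1{2n}+\frac{|\{j<k:\theta_j\le t\}|}{2LM}.
$$
This function is $\mathcal F_{k-1}$-measurable and nondecreasing in $t$, and it takes values in $[1/(2n),1]$. In each round, learner $k$ recruits after its predecessors do. Every predecessor with $\theta_j\le t$ holds the label $i$ at that point. Thus
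$$
\mu_t^k(i)\ge\pi_k(t)\quad\text{for all }t,\text{ on }\mathcal E_{k-1}.\tag{4}
$$

Call a dyadic interval $Q$ *calm for $k$* if $\pi_k(\max Q)\le2\pi_k(\min Q)$. Singletons are calm, so the maximal calm dyadic intervals form a partition $\mathcal Q_k$ of $[T]$. This partition is $\mathcal F_{k-1}$-measurable.

At most $\log_2(2n)$ dyadic intervals of any given length are not calm, because they are disjoint and $\pi_k$ more than doubles across each. Every member of $\mathcal Q_k$ is either $[T]$ or a half of a non-calm dyadic interval. Hence $|\mathcal Q_k|\le B$.

For a fixed dyadic interval $Q$, let
$$
V(Q)=\sum_{k=1}^L\mathbf 1[\mathcal E_{k-1}]\,\mathbf 1[Q\in\mathcal Q_k]\,m_k(Q).
$$
Both indicators are $\mathcal F_{k-1}$-measurable. When they equal one, (4) and calmness give $\min_{u\in Q}\mu_u^k(i)\ge\pi_k(\max Q)/2$. Lemma 5 then implies
$$
\mathbb E[V(Q)]\le4\,\mathbb E\left[\sum_{k=1}^L\frac{\mathbf 1[\theta_k\in Q]}{\pi_k(\max Q)}\right].
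$$
List the learners with $\theta_k\in Q$ in increasing order of $k$. If $k$ is preceded by $m$ others in this list, then $\pi_k(\max Q)\ge\frac1{2n}+\frac m{2LM}$, whatever the order of their capture times. Therefore
$$
\mathbb E[V(Q)]\le4\sum_{m=0}^{L-1}\left(\frac1{2n}+\frac m{2LM}\right)^{-1}\le8n+8LM(1+\ln L)=:\Gamma.\tag{5}
$$

There are at most $LB$ pairs $(k,Q)$ with $Q\in\mathcal Q_k$. On $\mathcal E_L$, Cauchy–Schwarz over these pairs gives
$$
\sum_{k=1}^L\sum_{Q\in\mathcal Q_k}\sqrt{|Q|\,m_k(Q)}\le\sqrt{LB\sum_{Q\text{ dyadic}}|Q|\,V(Q)} .
$$
The lengths of all dyadic intervals sum to $DT$. By (5) and Jensen's inequality, the right side has expectation at most $\sqrt{LBDT\Gamma}$.

We apply Lemma 4 on $\mathcal E_L$. On the complement, which has probability at most $1/T$ by Lemma 1, we use $R_k(i)^+\le T$. This yields
$$
\mathbb E\left[\frac1L\sum_{k=1}^LR_k(i)^+\right]\le1+5AB\sqrt T+2AD\sqrt{\frac{BT\Gamma}L}.
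$$
The theorem follows from $A,D=O(\Lambda)$, $B=O(\Lambda^2)$, and $\Gamma/L=O(n/L+\Lambda^5)$. ∎

### B.4 Proof of Theorem 3

With the stopping rule, each learner stores at most $M$ labels and birth rounds, $M^2$ values of $Z$, and $MD$ values of $Y$. Every value of $Z$ or $Y$ is a multiple of $1/T$ in $[-T,T]$, so each item takes $O(\Lambda)$ bits. Coins are drawn when needed and are not stored. Hence, for a suitable $C_0\ge1$, the state and the stopping flag fit in $C_0\Lambda^9L\le S$ bits.

The stopped and unstopped processes agree on $\mathcal E_L$. Their losses differ by at most $2G$ per round, so by Lemma 1 the stopping rule adds at most $2G$ to the expected regret.

By Assumption 1, the best mixture is a deterministic vector. Theorems 1 and 2 therefore give
$$
\mathbb E[\mathrm{Reg}(T)]=O\Big(G\Lambda^3\sqrt{T(n/L+\Lambda^5)}+\beta T/L\Big).
$$
It remains to substitute $L\ge S/(2C_0\Lambda^9)$ and use $S\le n$. ∎

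### B.5 Proof of Corollary 1

Let $\phi_t^\gamma(z)=\min_{z'}\{\phi_t(z')+\|z-z'\|^2/(2\gamma)\}$ be the Moreau envelope of $\phi_t$. It is convex, $G$-Lipschitz, and $(1/\gamma)$-smooth, and it satisfies $\phi_t-\gamma G^2/2\le\phi_t^\gamma\le\phi_t$.

Since $\|z_{t,i}\|\le1$, the function $\mathbf x\mapsto\phi_t^\gamma(\sum_ix_iz_{t,i})$ satisfies Assumption 2 with $\beta=1/\gamma$. Running the algorithm of Theorem 3 on these functions gives expected regret
$$\widetilde O\big(G\sqrt{nT/S}+T/(\gamma S)\big)+\gamma G^2T/2$$
on the original losses. Set $\gamma=1/(G\sqrt S)$. ∎

## Appendix C. Analysis of the Lower Bounds

### C.1 Proof of Theorem 4

Let $N=n-1\ge99S$. The last expert always predicts zero. The predictions $\mathbf z_t$ of the others are uniform on $\{-1,1\}^N$. Thus every $\mathbf w\in\mathbb R_+^N$ with $\|\mathbf w\|_1\le1$ represents a mixture.

Fix the learner's seed, and let $s_t$ be its state before round $t$. For each $t\le T+1$, this state determines a predictor $h_t$ on $\{-1,1\}^N$. Clipping does not increase either loss, so we assume $h_t\in[-1,1]$. Write $\hat h_t(j)=\mathbb E_{\mathbf z}[h_t(\mathbf z)z_j]$.

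We construct priors over i.i.d. data distributions that depend on neither $t$ nor the seed, and we bound the average excess risk of each $h_t$ from below. Summing over $t\le T$ and averaging over the seed then bounds the expected regret on a random sequence. Hence the same bound holds on some fixed sequence.

**The cost of representation.** Let $m=12S$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{0,1\}^m$. Greedy selection therefore gives at least $e^{m/8}\ge2^{S+1}$ words with pairwise distances at least $m/4$.

Fix $m$ disjoint pairs of experts. Each word selects one expert from every pair, and we map it to the uniform mixture on the selected experts. Any two of these mixtures satisfy $\|\mathbf w-\mathbf w'\|_1\ge1/2$ and $\|\mathbf w-\mathbf w'\|_2\ge1/\sqrt{2m}$. The Khintchine inequality $\mathbb E|\langle\mathbf u,\mathbf z\rangle|\ge\|\mathbf u\|_2/\sqrt2$ (Szarek, 1976) then gives
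$$\mathbb E|\langle\mathbf w-\mathbf w',\mathbf z\rangle|\ge\frac1{2\sqrt m}.$$

Draw $\mathbf w$ uniformly from this family, and set $y_t=\langle\mathbf w,\mathbf z_t\rangle$, so that $\mathbf w$ has zero loss. There are at most $2^S$ possible predictors $h_t$. By the triangle inequality, each satisfies $\mathbb E_{\mathbf z}|h_t(\mathbf z)-\langle\mathbf w,\mathbf z\rangle|<1/(4\sqrt m)$ for at most one $\mathbf w$. So for at least half of the family, no possible predictor is this close. Using Jensen's inequality for the squared loss, the average excess risk is at least
$$
\frac1{8\sqrt{12S}}\ \text{ for the absolute loss},\qquad\frac1{384S}\ \text{ for the squared loss}.\tag{6}
$$

For part 3, take $f_t(\mathbf x)=\|\mathbf x-\mathbf w\|_1$. Each of the at most $2^S$ possible decisions in round $t$ has loss below $1/4$ for at most one $\mathbf w$. The average regret is therefore at least $T/8$.

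**The cost of search.** The next lemma follows the hide-and-seek argument of Shamir (2014). Let $P_{\mathbf w}$ be the distribution with $y\in\{-1,1\}$ and $\mathbb E[y\mid\mathbf z]=\langle\mathbf w,\mathbf z\rangle$. Set
$$\epsilon=\min\left\{\frac14,\sqrt{\frac N{400TS}}\right\}.$$

**Lemma 6.** *Let $\mathbf w$ have support $U$, with $\|\mathbf w\|_1\le1/2$ and $|U|\le N/2$. Averaged over $j\in[N]\setminus U$, the total variation distance between the laws of $(s_1,\dots,s_{T+1})$ under $P_{\mathbf w}$ and $P_{\mathbf w+\epsilon\mathbf e_j}$ is at most $1/8$.*

*Proof.* All expectations are under $P_{\mathbf w}$. The likelihood ratio of one sample is $1+\epsilon\kappa z_j$, where $\kappa=y/(1+y\langle\mathbf w,\mathbf z\rangle)$. Here $\kappa$ is a function of $(y,\mathbf z_U)$ with $|\kappa|\le2$.

The likelihood ratio of the transition from $s_t$ to $s_{t+1}$ is therefore $1+\epsilon\rho_j$, where $\rho_j=\mathbb E[\kappa z_j\mid s_t,s_{t+1}]$ and $(\mathbf z,y)$ is the sample of round $t$. We have $\mathbb E\rho_j=0$ and $|\epsilon\rho_j|\le1/2$. So this transition contributes
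$$-\mathbb E\ln(1+\epsilon\rho_j)\le\epsilon^2\,\mathbb E\rho_j^2$$
to the KL divergence of the first law from the second.

Given $\Xi=(s_t,y,\mathbf z_U)$, the coordinates $z_j$ with $j\notin U$ are independent uniform signs. By Jensen's inequality, Pinsker's inequality, and this independence,
$$
\sum_{j\notin U}\mathbb E\rho_j^2\le4\sum_{j\notin U}\mathbb E\Big[\mathbb E[z_j\mid\Xi,s_{t+1}]^2\Big]\le8\sum_{j\notin U}I(z_j;s_{t+1}\mid\Xi)\le8I(\mathbf z;s_{t+1}\mid\Xi)\le8S\ln2 .
$$
By the chain rule, the average KL divergence is at most $12\epsilon^2TS/N\le0.03$. Pinsker's and Jensen's inequalities bound the average total variation distance by $\sqrt{0.015}<1/8$. ∎

*Absolute loss.* Use $P_{\epsilon\mathbf e_j}$ with $j$ uniform on $[N]$. Since $|h-y|=1-hy$ here, the excess risk of $h_t$ over expert $j$ is $\epsilon(1-\hat h_t(j))\ge0$.

By Bessel's inequality, at most four indices have $\hat h_t(j)>1/2$. Under $P_{\mathbf 0}$, this event has average probability at most $4/N\le1/8$. By Lemma 6, its average probability under $P_{\epsilon\mathbf e_j}$ is at most $1/4$. The average excess risk is thus at least $3\epsilon/8$. Together with (6), this proves part 2.

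*Squared loss.* Let $\ell=\lfloor1/(2\epsilon)\rfloor$. If $2\ell\ge N$, then $\epsilon\le1/N\le1/S$, and (6) already gives excess risk $\Omega(\epsilon)$. So assume $2\ell+1\le N$.

Draw a uniform $\ell$-subset $U\subseteq[N]$ and a uniform $j\notin U$. With equal probability, the data follow $P_{\mathbf w}$ with $\mathbf w=\epsilon\mathbf 1_U$, or $P_{\mathbf w'}$ with $\mathbf w'=\epsilon\mathbf 1_{U\cup\{j\}}$. By Bessel's inequality, the excess risk under any $P_{\mathbf u}$ is
$$
\mathbb E_{\mathbf z}\big(h_t(\mathbf z)-\langle\mathbf u,\mathbf z\rangle\big)^2\ge\sum_{l=1}^N\big(\hat h_t(l)-u_l\big)^2 .
$$

Let $\alpha$ be the probability that $\hat h_t(j)>\epsilon/2$ in the first case. In that case $j$ is uniform outside $U$ and independent of the data given $U$. So the average excess risk is at least $(N-\ell)\alpha\epsilon^2/4$.

In the second case, $j$ is uniform in the support of $\mathbf w'$ given that support and the data. By Lemma 6, $\hat h_t(j)\le\epsilon/2$ has probability at least $7/8-\alpha$. So the average excess risk is at least $(\ell+1)(7/8-\alpha)\epsilon^2/4$.

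Since $N-\ell\ge\ell+1\ge1/(2\epsilon)$, the mean of the two bounds is at least $7\epsilon/128$. Together with (6), this proves part 1. ∎

### C.2 Proof of Corollary 2

The risk bounds in Section C.1 hold for $t=T+1$, which gives the lower bounds.

For the upper bounds, a constant predictor suffices when $S=O(\Lambda^9)$. Otherwise, run the algorithm of Theorem 3 or Corollary 1 with half of the memory. Freeze its state at the decision step of a uniformly random round $\tau\in[T]$, and output $\mathbf x_\tau$.

The data are independent of the algorithm's randomness, so Assumption 1 holds conditionally on them. Each $\mathbf x_t$ is independent of the $t$-th sample. Hence the expected excess risk of $\mathbf x_\tau$ is at most $\mathbb E[\mathrm{Reg}(T)]/T$, as required. ∎
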